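\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{flushleft}
{\Large\textbf{Well-connected clusters force nearly linear cuts: an impossibility theorem for rich, consistent clustering of unweighted graphs}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Willson and Warnow proposed seven axioms for clustering simple unweighted graphs and showed that they are compatible. Their Connectivity axiom asks that the minimum cut of a cluster tend to infinity with its size, however slowly. We consider the opposite requirement, $g$-Separation: a method that divides an $n$-node component into two clusters cuts at most $g(n)$ edges. We prove that if $g(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$, then no method satisfies Richness, Standard Consistency, Connectivity, and $g$-Separation. The same holds with Fixed Point in place of Standard Consistency. The exponent is sharp, since all seven axioms are compatible with $g$-Separation for every positive non-decreasing $g$ with $\sum g(n)/n^2=\infty$. We also prove that no method satisfying Standard Consistency, Fixed Point, and Connectivity keeps together every network whose minimum cut exceeds $\log_{10}n$. Finally, we give an optimization criterion that satisfies the seven axioms and whose non-singleton clusters all have minimum cut above $\log_{10}n$. It cuts $O(n)$ edges between two clusters of total size $n$, and this order is optimal for rich, consistent methods with that guarantee.

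\section*{Author summary}
A good clustering of a network should have no small cut inside a cluster and no large cut between two clusters. We show that a method cannot promise both if it can produce every clustering (richness) and keeps its answer when the evidence for that answer is strengthened (consistency). This remains true when ``small'' grows arbitrarily slowly with the number $n$ of nodes involved and ``large'' means more than $n^{0.99}$ edges. Both promises can be kept once ``large'' means about $n/\log n$ edges.

\section*{Introduction}
Kleinberg \cite{kleinberg} proved that no distance-based clustering method is rich, consistent, and scale-invariant. An unweighted graph has no distances to rescale, and Willson and Warnow \cite{ww} found a different picture in that setting. They formulated seven axioms and proved that optimizing under the Constant Potts Model (CPM) \cite{traag2011} satisfies them all.

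One of the seven, Connectivity, comes from an empirical problem. Park et al.\ \cite{park} observed that widely used methods often return clusters that fall apart after a few edges are deleted. They called an $n$-node cluster well-connected if its minimum cut exceeds $\log_{10}n$, and their Connectivity Modifier enforces this by repeatedly removing small cuts. Willson and Warnow asked whether this modification preserves their consistency axioms.

CPM and cut removal obtain connectivity in very different ways. Cut removal divides a set of nodes only where there is a bottleneck. CPM may divide an $n$-node component across a quadratic number of edges, although the Connectivity axiom asks only for a minimum cut that grows at some rate. This raises a general question: can a consistent method return well-connected clusters while cutting only at bottlenecks?

We show that it cannot, even for a generous notion of bottleneck. Every method satisfying Richness, Connectivity, and either Standard Consistency or Fixed Point must, for each $\varepsilon>0$ and infinitely many $n$, divide some $n$-node component into two clusters joined by more than $n^{1-\varepsilon}$ edges (Theorem~\ref{thm:main}). The method need not optimize anything, need not be computable, and may use the names of the nodes. The exponent cannot be raised, because there is a method satisfying all seven axioms whose cuts between two clusters have $O(n/\log n)$ edges (Theorem~\ref{thm:positive}).

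Three further results concern the $\log_{10}n$ standard. Under Standard Consistency and Fixed Point, Connectivity forces a method to break up some well-connected networks (Theorem~\ref{thm:cohesion}). For a rich, consistent method to meet the standard, linear cuts are necessary and sufficient (Theorems~\ref{thm:log} and~\ref{thm:positive}). Lastly, the cut-removal loop of the Connectivity Modifier, paired with CPM at any sufficiently small resolution, violates all three consistency axioms however its cuts are chosen (Corollary~\ref{cor:cm}).

\section*{Background}

\subsection*{Clustering methods}
A \emph{network} is a finite simple graph whose nodes are positive integers. A \emph{clustering method} $M$ assigns to each network $N$ a partition $M(N)$ of its nodes. We identify a cluster with the subgraph it induces. We write $N[Y]$ for the subgraph induced by $Y$, $|X|$ for the number of nodes of $X$, and $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$. The \emph{minimum cut} of a graph with at least two nodes is the least $e(A,B)$ over partitions of its nodes into two non-empty sets. A graph is \emph{$D$-degenerate} if each non-empty subgraph has a node of degree at most $D$; its minimum cut is then at most $D$. A \emph{threshold} is a non-decreasing function from $[1,\infty)$ to $[0,\infty)$.

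For $0<\gamma<1$, CPM($\gamma$) maximizes $\sum_c[e_c-\gamma\binom{n_c}{2}]$, where cluster $c$ has $n_c$ nodes and $e_c$ edges. Following \cite{ww}, Components-are-Clusters returns the connected components, and Nodes-are-Clusters returns singletons.

\subsection*{The axioms of Willson and Warnow}
The seven axioms of \cite{ww} are as follows.
\begin{itemize}
\item \textbf{Richness:} Every partition of every node set $V$ equals $M(N)$ for some network $N$ on $V$.
\item \textbf{Standard Consistency:} Adding edges inside clusters of $M(N)$ and deleting edges between them leaves the output unchanged.
\item \textbf{Refinement Consistency:} The same, except that a cluster that receives new edges may be divided.
\item \textbf{Inter-edge Consistency:} Deleting edges between clusters leaves the output unchanged. Each of the previous two axioms implies this one.
\item \textbf{Connectivity:} Call $M$ \emph{$f$-connected} if every returned cluster with $n\ge2$ nodes has minimum cut greater than $f(n)$. The axiom requires this for some unbounded threshold $f$. In particular, all clusters are connected.
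\item \textbf{Pair-of-Cliques:} For all sufficiently large $m$, a component formed by two $m$-cliques and one edge between them is clustered into the two cliques.
\item \textbf{Fixed Point} \cite{traag2011}\textbf{:} If $\mathcal D$ is a non-empty subset of $M(N)$ with union $Y$, then $M(N[Y])=\mathcal D$.
\end{itemize}

\subsection*{Well-connectedness}
The core of the Connectivity Modifier \cite{park} is the following loop, which has a threshold $t$ and a base method as parameters. Begin with the output of the base method. While some cluster $c$ has a cut with at most $t(n_c)$ edges, select such a cut and replace $c$ by the clusters that the base method finds on its two sides. We call this loop CM and allow any deterministic selection rule. We omit the filters by which the published pipeline discards trees and very small clusters. The default threshold is $t(n)=\log_{10}n$. Recursive removal of small cuts was used earlier by Hartuv and Shamir \cite{hcs}, with threshold $n/2$.

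\section*{Two converses of Connectivity}
Connectivity says that a set with a small cut must be divided. We study two ways of saying that \emph{only} small cuts justify a division. Let $g$ be a threshold.
\begin{itemize}
\item \textbf{$g$-Separation:} If an $n$-node component of $N$ is the union of exactly two clusters $A$ and $B$ of $M(N)$, then $e(A,B)\le g(n)$.
\item \textbf{$g$-Cohesion:} If $N$ has $n\ge2$ nodes and minimum cut greater than $g(n)$, then $M(N)$ has one cluster.
\end{itemize}
Both become weaker as $g$ grows. We assume no relation between $g$ and the function $f$ in the Connectivity axiom, which may grow far more slowly. Table~\ref{tab:overview} compares several methods.

\begin{table}[!ht]
\centering\small
\caption{\textbf{Axioms and separation thresholds.} A check mark means that the axiom holds, and a dash that it fails. The last column gives a $g$ for which $g$-Separation holds. The other entries in the first three rows are from \cite{ww}, and the threshold for CPM follows from \cite{traag2019}.}
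\label{tab:overview}
\begin{tabular}{l|cccc|l}
\hline
Method & Richness & Std.\ Consist. & Fixed Point & Connectivity & $g(n)$\\
\hline
Nodes-are-Clusters & -- & \checkmark & \checkmark & \checkmark & $1$\\
Components-are-Clusters & \checkmark & \checkmark & \checkmark & -- & $0$\\
CPM($\gamma$) & \checkmark & \checkmark & \checkmark & \checkmark & $\gamma n^2/4$\\
Default CM on components & \checkmark & -- & -- & \checkmark & $\log_{10}n$\\
Theorem~\ref{thm:positive}(a) & \checkmark & \checkmark & \checkmark & \checkmark & $n/\ln(n+1)$\\
Theorem~\ref{thm:positive}(b) & \checkmark & \checkmark & \checkmark & \checkmark & $n\log_{10}2$\\
\hline
\end{tabular}
\end{table}

\section*{Results}
Call a method \emph{stable} if its clusters are always connected and at least one of the following holds:
\begin{itemize}
\item[(A)] it satisfies Inter-edge Consistency and returns every sufficiently large complete component as a cluster;
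\item[(B)] it satisfies Richness and Fixed Point.
\end{itemize}

\begin{lemma}\label{lem:stable}
A method satisfying Richness, Connectivity, and either Standard Consistency or Fixed Point is stable.
\end{lemma}
\begin{proof}
Connectivity makes the clusters connected, and Fixed Point gives (B). Assume Standard Consistency instead. For a partition $\Gamma$, let $K_\Gamma$ be the disjoint union of cliques on its parts. Richness and Standard Consistency give $M(K_\Gamma)=\Gamma$.

Suppose that a complete component $C$ of $N$ is not a cluster of $\Gamma=M(N)$. Then $C$ is a union of several clusters; let $\Gamma'$ be obtained by merging them. Add all missing edges inside the clusters of $\Gamma$, and delete all edges between clusters outside $C$. The output is still $\Gamma$, but the network is now $K_{\Gamma'}$, a contradiction. Hence (A) holds.
\end{proof}

\begin{lemma}\label{lem:pair}
If a stable method satisfies $g$-Separation, then any two clusters $A,B$ of any output satisfy $e(A,B)\le g(|A|+|B|)$.
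\end{lemma}
\begin{proof}
We may assume $e(A,B)>0$, so that $A\cup B$ is connected. In case (A), delete the edges leaving $A\cup B$. In case (B), restrict the network to $A\cup B$. Either way, $A$ and $B$ remain clusters and their union becomes a component.
\end{proof}

The way a method treats a component may depend on the node names and on the other components. The next lemma averages out both dependencies. Its proof is in the Appendix.

\begin{lemma}\label{lem:average}
Let $M$ be stable. One can assign to each graph $W$ a probability distribution $p_W$ on the partitions of its nodes, invariantly under isomorphism, so that:
\begin{itemize}
\item[(P1)] If $p_W(\Gamma)>0$, then some network $N$ contains a copy of $W$ as a union of components, and the parts of $\Gamma$ are clusters of $M(N)$ in this copy.
\item[(P2)] For every non-empty set $Y$ of nodes of $W$ and every partition $\mathcal D$ of $Y$,
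\[
\sum_{\Gamma\supseteq\mathcal D}p_W(\Gamma)\le p_{W[Y]}(\mathcal D).
\]
\item[(P3)] There are arbitrarily large graphs $X$ with $p_X(\{V(X)\})>0$.
\end{itemize}
\end{lemma}

Call $X$ \emph{viable} if $p_X(\{V(X)\})>0$. By (P1), every viable graph is isomorphic to a cluster that $M$ returns on some network. By (P2), every part of a partition in the support of $p_W$ induces a viable graph.

\subsection*{Theory for Separation}

\begin{theorem}\label{thm:main}
Let $g$ be a threshold with $g(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. If a stable method satisfies $g$-Separation, then for some constant $D$ it returns $D$-degenerate clusters with arbitrarily many nodes.

Consequently, no method satisfies Richness, Connectivity, and $g$-Separation together with either Standard Consistency or Fixed Point.
\end{theorem}

The proof has two ingredients. The first forces the method to build a larger cluster from pieces of a smaller one. The second lets us repeat this indefinitely while the degeneracy stays bounded.

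For a graph $X$ and a set $U$ of its nodes, let $W_m(X,U)$ consist of $m$ disjoint copies of $X$ and one new node, the \emph{hub}, adjacent to every copy of every node of $U$.

\begin{lemma}\label{lem:hub}
Let $M$ be stable and satisfy $g$-Separation. Let $X$ be viable, let $U\subseteq V(X)$, and let $b>0$ satisfy $g(|X|+b)<|U|$. Then, for some $m$, the graph $W_m(X,U)$ has a viable induced subgraph with more than $b$ nodes.
\end{lemma}
\begin{proof}
Put $\delta=p_X(\{V(X)\})>0$, choose $m>b/\delta$, and let $W=W_m(X,U)$. Draw a partition from $p_W$, and let $Z$ be the part containing the hub. It suffices to show that $|Z|>b$ with positive probability. Suppose instead that $|Z|\le b$ always.

Then $Z$ meets at most $b$ copies of $X$, so some fixed copy $Y$ is met with probability at most $b/m<\delta$. By (P2), summed over the partitions of $Y$ with at least two parts, the probability that $Y$ is a union of two or more parts is at most $1-\delta$. With positive probability, neither event occurs.

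Consider such an outcome. All parts are connected by (P1), and the hub is the only node outside $Y$ with a neighbor in $Y$. Since $Z$ misses $Y$, the set $Y$ is a union of parts, and hence is a single part. Now (P1) and Lemma~\ref{lem:pair} give
\[
|U|=e(Y,Z)\le g(|X|+|Z|)\le g(|X|+b),
\]
a contradiction.
\end{proof}

We have no control over which subgraph Lemma~\ref{lem:hub} provides. It may consist almost entirely of neighbors of the hub, so careless repetition could raise the minimum degree at every step. We prevent this by retiring a node once it is adjacent to too many later hubs. The point to prove is that enough other nodes are always available.

Fix an integer $T\ge1$, and consider graphs in which every node has a non-negative integer \emph{level}. Copies and subgraphs inherit levels. The \emph{up-degree} of a node is its number of neighbors of strictly higher level, and a node is \emph{open} if its up-degree is at most $T$.

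A \emph{$T$-tower} is a sequence $X_0,X_1,\dots$ of such graphs, with sizes $s_0\le s_1\le\cdots$, built as follows. All nodes of $X_0$ have level $0$. To form $X_{j+1}$, take finitely many disjoint \emph{branches}, each of which is either a copy of some $X_k$ with $k\le j$ or a graph with at most $s_0$ nodes, all of level $0$. Add a hub of level $j+1$ adjacent to the open nodes of every branch, and let $X_{j+1}$ be an induced subgraph of the result.

\begin{lemma}\label{lem:tower}
Every graph $X_j$ in a $T$-tower is $(s_0+T)$-degenerate. If $\lambda>1$ and $s_{i+1}\ge s_i^{\lambda}$ for all $i<j$, then $X_j$ has at least $s_j^{\,1-\lambda^{-T}}$ open nodes.
\end{lemma}
\begin{proof}
The following statements hold for $X_j$, by induction on $j$.
\begin{itemize}
\item[(i)] All levels are at most $j$. A node has at most one neighbor at each level above its own, and adjacent nodes of equal level have level $0$.
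\item[(ii)] Every up-degree is at most $T+1$.
\item[(iii)] For $i\le j$, every component of the subgraph induced by the nodes of level at most $i$ has at most $s_i$ nodes.
\end{itemize}
Indeed, (i) persists because each new hub is the only node of its level, and (ii) persists because the hub is joined only to open nodes. Statement (iii) is trivial when $i=j$. When $i<j$, each component in question lies in one branch. If that branch is a copy of $X_k$ with $k\ge i$, the induction hypothesis applies. Otherwise the entire branch has at most $s_i$ nodes.

In any subgraph of $X_j$, a node of lowest level has at most $T+1$ neighbors of higher level. By (i) and (iii), it has at most $s_0-1$ neighbors of its own level. This proves the degeneracy bound.

If $j\le T$, then every node is open by (i). Suppose $j>T$, and put $i=j-T$. Partition the nodes of $X_j$ into the components described in (iii) and a singleton for each node of level above $i$. Each part has at most $s_i$ nodes. In each part choose a node $v$ of highest level. Every higher-level neighbor of $v$ has level in $\{i+1,\dots,j\}$, since otherwise it would belong to the same part. By (i), $v$ is open. Thus there are at least $s_j/s_i$ open nodes, and $s_i\le s_j^{\lambda^{-T}}$.
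\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C$ and $0<\alpha<1$ with $g(n)\le Cn^\alpha$ for all $n\ge1$. Choose $\lambda>1$ with $\alpha\lambda<1$, and then $T$ with $\alpha\lambda<1-\lambda^{-T}$. By (P3), there is a viable graph $X_0$ whose size $s_0\ge2$ is so large that
\begin{equation}\label{eq:growth}
C(2s^\lambda)^\alpha<s^{\,1-\lambda^{-T}}\qquad\text{for all }s\ge s_0.
\end{equation}

Suppose we have a $T$-tower $X_0,\dots,X_j$ of viable graphs with $s_{i+1}\ge s_i^\lambda$ for $i<j$. Let $U$ be the set of open nodes of $X_j$. By \eqref{eq:growth} and Lemma~\ref{lem:tower},
\[
g(s_j+s_j^\lambda)\le C(2s_j^\lambda)^\alpha<|U|.
\]
Lemma~\ref{lem:hub} gives a viable induced subgraph $X_{j+1}$ of some $W_m(X_j,U)$ with more than $s_j^\lambda$ nodes. This extends the tower.

We obtain viable graphs of unbounded size, all $(s_0+T)$-degenerate, and each is isomorphic to a cluster returned by $M$. This proves the first assertion. These clusters have minimum cut at most $s_0+T$, so $M$ violates Connectivity. The second assertion now follows from Lemma~\ref{lem:stable}.
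\end{proof}

\subsection*{Theory for Cohesion}
Separation restricts the cuts a method makes even in a component that has a bottleneck elsewhere. Cohesion places no restriction on such a component, and only asks that a well-connected network be left whole. This too is impossible, for a smaller range of thresholds that includes $\log_{10}n$.

\begin{theorem}\label{thm:cohesion}
Let $g$ be a threshold with $g(n)=O(\sqrt n)$ and $g(n)<n/4$ for all $n\ge2$. No method satisfies Standard Consistency, Fixed Point, Connectivity, and $g$-Cohesion.
\end{theorem}
\begin{proof}
Suppose that $M$ does. Call a graph \emph{abundant} if it is isomorphic to infinitely many pairwise node-disjoint networks, each of which $M$ returns as one cluster. By Cohesion, all complete graphs are abundant.

Let $X$ be a branch with $s$ nodes, of which $k$ are open. For an integer $y\ge1$, let $L(X,y)$ consist of a $y$-clique and a disjoint $s$-clique, with one node of the first joined to $k$ nodes of the second. Say that $X$ \emph{blocks} $y$ if the minimum cut of $L(X,y)$ exceeds $g(y+s)$. Every cut either separates the two cliques or divides one of them. So for $y,s\ge2$, the branch $X$ blocks $y$ provided that
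\begin{equation}\label{eq:block}
g(y+s)<\min\{k,\ y-1,\ s-1\}.
\end{equation}
The complete graph $K_y$, with all nodes open, blocks $y$. For $y=1$ this holds because $g(2)<1$, and for $y\ge2$ because $g(2y)<y/2\le y-1$.

We have $g(y+s)=O(\sqrt{\max\{y,s\}})$. Hence we can fix $s_0\ge200$ so that \eqref{eq:block} holds whenever $s\ge s_0$, $k\ge s^{0.91}$, and $s^{0.6}\le y\le s^{1.8}$. We construct an infinite $6$-tower of abundant graphs, beginning with $X_0=K_{s_0}$, such that
\[
s_i^{1.5}<s_{i+1}\le s_i^3\qquad\text{for all }i.
\]
By Lemma~\ref{lem:tower}, this contradicts Connectivity.

Suppose $X_0,\dots,X_j$ have been constructed. Since $1-(2/3)^6>0.91$, Lemma~\ref{lem:tower} shows that $X_i$ blocks every integer in $[s_i^{0.6},s_i^{1.8}]$. Consecutive intervals meet, because $s_{i+1}\le s_i^3$. Therefore each positive integer up to $m=\lfloor s_j^{1.5}\rfloor$ is blocked by one of the graphs
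\[
K_y\quad(1\le y\le s_0^{0.6}),\qquad X_0,\dots,X_j.
\]
Form $W$ by taking $m$ copies of each of these as branches and adding a hub adjacent to all their open nodes. Then
\[
|W|\le 1+s_j^{1.5}(s_0^{1.2}+2s_j)\le4s_j^{2.7}\le s_j^3.
\]
By abundance, we can name the nodes of $W$, avoiding any given finite set of names, so that $M$ returns each branch as one cluster when that branch is the whole input.

Let $Z$ be the cluster of $M(W)$ containing the hub, and suppose $y=|Z|\le m$. Choose $X$ in the list above that blocks $y$. Since $Z$ meets at most $m-1$ branches, it misses some copy $Y$ of $X$. Clusters are connected, so $Y$ is a union of clusters. By Fixed Point and the choice of names, $Y$ is a single cluster. Fixed Point also gives $M(W[Y\cup Z])=\{Y,Z\}$. By Standard Consistency, the output remains $\{Y,Z\}$ when both clusters are completed to cliques. The network is then $L(X,y)$, which Cohesion requires to be one cluster. This contradiction shows that $|Z|>s_j^{1.5}$.

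By Fixed Point, $M$ returns $W[Z]$ as one cluster. Repeat the argument with infinitely many disjoint sets of names. Since $W$ is finite, the same subset $Z$ occurs infinitely often. For this $Z$, the graph $X_{j+1}=W[Z]$ is abundant and extends the tower.
\end{proof}

\subsection*{Theory for logarithmic connectivity}
When the minimum cuts must grow logarithmically, the bound in Theorem~\ref{thm:main} becomes linear.

\begin{theorem}\label{thm:log}
Let $f$ and $g$ be thresholds, and let $M$ be a stable, $f$-connected method satisfying $g$-Separation. If $0<c<1/2$ and $g(n)<cn$ for all sufficiently large $n$, then
\[
f(n)\le\frac{\ln n}{\ln(1/c-1)}+O(1).
\]
In particular, if $f(n)=\log_{10}n$, then $\limsup_{n\to\infty}g(n)/n\ge1/11$.
\end{theorem}
\begin{proof}
Put $\rho=1/c-1>1$. Choose a viable $X_0$ whose size $s_0\ge2$ is so large that $g(s+\rho s)<s$ for all $s\ge s_0$. Apply Lemma~\ref{lem:hub} repeatedly, with $U=V(X_j)$ and $b=\rho|X_j|$. This gives viable graphs $X_j$ with $|X_j|\ge\rho^j$. Each hub raises the degeneracy by at most one, so $X_j$ has minimum cut at most $s_0+j$. Taking $j=\lceil\log_\rho n\rceil$ gives $f(n)\le f(|X_j|)<s_0+j$.

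If $\limsup g(n)/n<1/11$, we may take $c<1/11$. Then $\rho>10$, and the bound excludes $f(n)=\log_{10}n$.
\end{proof}

\subsection*{Theory for Potts models with other size penalties}
We now show that Theorems~\ref{thm:main} and~\ref{thm:log} have the right exponent and the right order, respectively. For a real function $\varphi$ on the positive integers, define
\[
\mathcal H(\Gamma)=\sum_{c\in\Gamma}\bigl[e_c-\varphi(n_c)\bigr],\qquad
\Delta(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b).
\]
CPM($\gamma$) is the case $\varphi(n)=\gamma\binom n2$. To break ties, enumerate all unordered pairs of positive integers and give the $i$th pair weight $2^{-i}$. Let $\tau(\Gamma)$ be the total weight of the pairs that lie in a common cluster. Distinct partitions of a node set have distinct values of $\tau$. The method $M_\varphi$ returns the partition that maximizes $(\mathcal H,\tau)$ lexicographically. The next lemma adapts the arguments for CPM in \cite{ww,traag2011,traag2019}.

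\begin{lemma}\label{lem:potts}
Suppose that $0<\Delta(a,b)\le\frac23ab$ for all $a,b\ge1$, and that $\Delta(a,b)\to\infty$ as $a+b\to\infty$. Then $M_\varphi$ satisfies all seven axioms. Every division of a returned cluster into sets of sizes $a$ and $b$ cuts at least $\Delta(a,b)$ edges, and two returned clusters of sizes $a$ and $b$ are joined by at most $\Delta(a,b)$ edges.
\end{lemma}
\begin{proof}
Merging two parts $A$ and $B$ changes $\mathcal H$ by $e(A,B)-\Delta(|A|,|B|)$, so both edge bounds follow from optimality. The first gives Connectivity, with $f(n)=\frac12\inf_{a+b\ge n}\Delta(a,b)$.

For Richness, consider a disjoint union of cliques. Each cluster is connected and so lies in one clique. Two clusters in the same clique would be joined by $ab>\Delta(a,b)$ edges. Hence the clusters are the cliques.

Adding an edge inside a returned cluster raises the score of the returned partition by one, and raises any other score by at most one. Deleting an edge between returned clusters preserves the score of the returned partition and raises no score. Since $\tau$ does not depend on the edges, Standard Consistency and its two relaxations hold. Fixed Point holds because $\mathcal H$ and $\tau$ are sums over clusters: a better partition of a union of clusters would give a better partition of the whole network.

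For Pair-of-Cliques, Fixed Point lets us assume that the network consists of two $m$-cliques $A,B$ and one edge between them. Take $m\ge5$ with $\Delta(m,m)>1$. Let $\Gamma$ be the output, and let $\Gamma'$ be its common refinement with $\{A,B\}$. Since $\Delta>0$ and at most one more edge is cut, $\mathcal H(\Gamma')\ge\mathcal H(\Gamma)-1$. Suppose $\Gamma'\ne\{A,B\}$, and merge its parts two at a time within each clique. A merge of sizes $a$ and $b$ gains at least $ab/3$, and the last merge in a divided clique gains at least $(m-1)/3>1$. Thus $\mathcal H(\{A,B\})>\mathcal H(\Gamma)$, which is impossible. So $\Gamma$ is $\{A,B\}$ or $\{A\cup B\}$, and $\Delta(m,m)>1$ excludes the latter.
\end{proof}

\begin{theorem}\label{thm:positive}
\leavevmode
\begin{itemize}
\item[(a)] Let $g$ be a threshold with $g(2)>0$ and $\sum_n g(n)/n^2=\infty$. Some method $M_\varphi$ satisfies all seven axioms, $g$-Separation, and $g$-Cohesion.
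\item[(b)] For $\varphi(n)=n\log_{10}n$, the method $M_\varphi$ satisfies all seven axioms and $(n\log_{10}2)$-Separation. Every cluster it returns with $n\ge2$ nodes has minimum cut greater than $\log_{10}n$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We use a slight variant of a sequence of F\"uredi and Ruzsa \cite{fr}. Put
\[
q(n)=\tfrac12\min\{g(n),n-1\},\qquad h(n)=\sum_{i=2}^n\frac{q(i)}{i(i-1)},\qquad\varphi(n)=nh(n).
\]
The function $q$ is non-decreasing and is positive for $n\ge2$. For $1\le a<n$, telescoping gives
\begin{equation}\label{eq:telescope}
q(a+1)\Bigl(1-\frac an\Bigr)\le a\bigl(h(n)-h(a)\bigr)\le q(n)\Bigl(1-\frac an\Bigr).
\end{equation}
Hence, whenever $n=a_1+\dots+a_k$ with $k\ge2$ positive terms,
\begin{equation}\label{eq:parts}
0<\varphi(n)-\sum_{i=1}^k\varphi(a_i)\le(k-1)q(n).
\end{equation}
In particular, $0<\Delta(a,b)\le q(a+b)\le(a+b-1)/2\le ab/2$.

We claim that $h(n)\to\infty$. If $g(n)\le n-1$ for all large $n$, this follows from the hypothesis. Otherwise $q(n)=(n-1)/2$ for infinitely many $n\ge2$, and each of these satisfies $h(2n)-h(n)\ge(n-1)/(4n)\ge1/8$. This proves the claim, which also implies $q(n)\to\infty$.

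For $a\le b$ and $n=a+b$, inequality \eqref{eq:telescope} gives
\[
\Delta(a,b)\ge a\bigl(h(n)-h(a)\bigr)\ge\max\{q(a+1)/2,\ h(n)-h(a)\}.
\]
Given any bound, the first term exceeds it for all but finitely many $a$. For the remaining $a$, the second term exceeds it once $n$ is large. Thus Lemma~\ref{lem:potts} applies and yields the seven axioms and $g$-Separation.

If a network has minimum cut greater than $g(n)$, then a partition into $k\ge2$ parts cuts more than $kg(n)/2\ge kq(n)$ edges. By \eqref{eq:parts}, it scores less than the single cluster. This proves $g$-Cohesion.

(b) With $n=a+b$, we have $\Delta(a,b)=\log_{10}\bigl(n^n/(a^ab^b)\bigr)$. The binomial theorem gives $n^n>\binom na a^ab^b\ge na^ab^b$, so $\Delta(a,b)>\log_{10}n$. Convexity of $x\log_{10}x$ gives
\[
\Delta(a,b)\le n\log_{10}2\le2ab\log_{10}2<\tfrac23ab.
\]
All assertions now follow from Lemma~\ref{lem:potts}.
\end{proof}

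\subsection*{Theory for the Connectivity Modifier}

\begin{corollary}\label{cor:cm}
Let $t$ be an unbounded threshold with $t(n)<n-1$ for $n\ge2$ and $t(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Fix any rule for selecting cuts. With Components-are-Clusters as its base method, CM violates Standard, Refinement, and Inter-edge Consistency, as well as Fixed Point. The same holds with base method CPM($\gamma$) for every sufficiently small $\gamma>0$.
\end{corollary}
\begin{proof}
Take Components-are-Clusters as the base method. The stopping rule of CM gives Connectivity. Complete components are never cut, which gives Richness. If a component ends as exactly two clusters, these are the sides of the first cut made in it, so $t$-Separation holds. Under either Inter-edge Consistency or Fixed Point the method would therefore be stable, contrary to Theorem~\ref{thm:main}. The failure of Inter-edge Consistency implies the failure of the other two consistency axioms.

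These violations are witnessed by finitely many networks, with at most $n$ nodes, say. If $\gamma\binom n2<1$, then CPM($\gamma$) returns the components of every network with at most $n$ nodes \cite[Appendix]{ww}. For such $\gamma$, the two versions of CM agree on all the witnesses.
\end{proof}

\section*{Discussion}

\subsection*{Relationship to other work}
The closest work is that of Willson and Warnow \cite{ww}. Their compatibility theorem is unaffected by our results, since each of our impossibility theorems adds one requirement to a subset of their axioms. What we learn about their axioms is that Richness, Standard Consistency, and Connectivity already force nearly linear cuts.

The impossibility theorem of Kleinberg \cite{kleinberg}, and its version for graphs with edge distances by Strazzeri and S\'anchez-Garc\'ia \cite{strazzeri}, use scale invariance, which has no role here. Compatible axiom systems are known for graph quality functions \cite{vlm} and for hierarchical clustering \cite{kuroda}. Kannan, Vempala, and Vetta \cite{kvv} balance conductance inside clusters against the total weight between clusters on a given graph. Our obstruction comes from comparing the outputs of one method on different graphs.

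The two edge bounds in Lemma~\ref{lem:potts} are known for CPM \cite{traag2019}; see also \cite{veldt}. Convex size penalties are a familiar way to balance clusters, and we do not claim that form of objective as new. Attaching many copies of a graph to a new node recalls the classical constructions of graphs with large chromatic number, and Lemma~\ref{lem:average} is an averaging argument of a standard kind. The main new step is Lemma~\ref{lem:tower}, which keeps the degeneracy bounded whichever subgraphs the method selects.

\subsection*{Summary of theoretical results}
Suppose that $\max\{1,\log_{10}n\}\le g(n)=O(n^{1-\varepsilon})$. Theorem~\ref{thm:main} shows that Richness, Standard Consistency, Connectivity, and $g$-Separation are incompatible. The first four rows of Table~\ref{tab:overview} show that any three of them are compatible. Since the theorem produces clusters of bounded degeneracy, it also applies if Connectivity is weakened to require only connected clusters whose average degree tends to infinity with their size.

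Willson and Warnow noted that the connectivity guarantee of CPM($\gamma$) deteriorates as $\gamma$ decreases. The criterion in Theorem~\ref{thm:positive}(b) has no resolution parameter and meets the standard of \cite{park} at every cluster size. Among methods with Richness, Standard Consistency, and this guarantee, the infimum of $\limsup g(n)/n$ lies between $1/11$ and $\log_{10}2$. As with CPM, the guarantees concern exact optima, and we make no claim that these can be found efficiently.

\subsection*{The series condition}
The series in Theorem~\ref{thm:positive}(a) is the one in the theorem of de Bruijn and Erd\H{o}s on nearly subadditive sequences \cite{dbe,fr}, and it marks the limit of our construction. If $\Delta(s,s)\le g(2s)$ for all $s$, then
\[
\frac{\varphi(2s)}{2s}\le\frac{\varphi(s)}{s}+\frac{g(2s)}{2s}.
\]
When $\sum g(n)/n^2$ converges, so does $\sum_j g(2^j)/2^j$, and $\varphi(2^j)/2^j$ is bounded above. Then $\Delta(1,n)$ cannot tend to infinity. Theorem~\ref{thm:main} recovers the exponent of this obstruction for methods that have no objective function at all.

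\section*{Conclusion}
For rich, consistent clustering of simple unweighted graphs, excluding small cuts inside clusters forces nearly linear cuts between them. Thresholds $O(n^{1-\varepsilon})$ for Separation are impossible, thresholds of order $n/\log n$ are attainable, and the $\log_{10}n$ standard of well-connectedness requires linear ones.

Several questions remain open. We have not settled Separation for thresholds such as $n/\log^2n$, for which the series converges but Theorem~\ref{thm:main} does not apply. We conjecture that divergence of the series is necessary for every method satisfying the seven axioms. For Cohesion the gap is wider, since Theorem~\ref{thm:cohesion} covers only thresholds of order at most $\sqrt n$. Finally, the large cuts in our proofs consist of edges at a single node, so versions of these axioms based on vertex cuts would need a different argument.

\section*{Appendix}

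\subsection*{Proof of Lemma~\ref{lem:average}}
\begin{proof}
For each integer $r\ge|W|$ we define a distribution $p^r_W$ on the partitions of $V(W)$. It will be invariant under isomorphism, satisfy (P1), and satisfy (P2) up to an additive error of $1/r$. We then pass to a limit.

\medskip
\noindent\textbf{Case (A).}
Let $H_1,\dots,H_\ell$ represent the isomorphism classes of connected graphs with at most $r$ nodes. Choose $k_1,\dots,k_\ell$ independently and uniformly from $\{1,\dots,r^2\}$. Form the disjoint union of $W$ and $k_i$ copies of $H_i$ for each $i$. If this graph has $n$ nodes, name them by a uniformly random bijection to $\{1,\dots,n\}$, and apply $M$. Clusters are connected, so $V(W)$ is a union of clusters. Let $p^r_W$ be the distribution of the resulting partition of $V(W)$. Invariance and (P1) are immediate.

Fix $Y$ and $\mathcal D$ as in (P2). Let $W'$ be obtained from $W$ by deleting the edges with exactly one end in $Y$. Run the experiments for $W$ and $W'$ with the same counts $k_i$ and the same names. If the output for $W$ contains $\mathcal D$, then every deleted edge joins different clusters, and Inter-edge Consistency gives the same output for $W'$. Hence
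\[
\sum_{\Gamma\supseteq\mathcal D}p^r_W(\Gamma)\le\sum_{\Gamma\supseteq\mathcal D}p^r_{W'}(\Gamma).
\]

The graph $W'$ is the disjoint union of $W[Y]$ and $d_i$ copies of each $H_i$, for some non-negative integers $d_i$ with $\sum_i d_i\le r$. As far as the partition of $Y$ is concerned, the experiment for $W'$ is therefore the experiment for $W[Y]$ with each count $k_i$ replaced by $k_i+d_i$. The total variation distance between the distributions of $(k_i)$ and $(k_i+d_i)$ is at most $\sum_i d_i/r^2\le1/r$. It follows that
\[
\sum_{\Gamma\supseteq\mathcal D}p^r_W(\Gamma)\le p^r_{W[Y]}(\mathcal D)+\frac1r.
\]

\medskip
\noindent\textbf{Case (B).}
Name the nodes of $W$ by a uniformly random injection into $\{1,\dots,r\}$, apply $M$, and let $p^r_W$ be the distribution of the resulting partition of $V(W)$. Again invariance and (P1) are immediate. The restriction of the injection to $Y$ is uniformly distributed. By Fixed Point, whenever the output contains $\mathcal D$, the output on $W[Y]$ with the same names equals $\mathcal D$. So (P2) holds with no error.

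\medskip
\noindent\textbf{The limit.}
Up to isomorphism, there are countably many pairs $(W,\Gamma)$. By a diagonal argument, there is a sequence of values $r\to\infty$ along which every $p^r_W(\Gamma)$ converges; call the limit $p_W(\Gamma)$. Each $W$ has finitely many partitions, so $p_W$ is a probability distribution and (P2) holds. If $p_W(\Gamma)>0$, then $p^r_W(\Gamma)>0$ for some $r$, which gives (P1).

It remains to prove (P3). In case (A), every sufficiently large complete graph $X$ has $p^r_X(\{V(X)\})=1$ for all $r\ge|X|$. In case (B), fix a node set $V$ of any size. For every injection of $V$ into $\{1,\dots,r\}$, Richness supplies a network on its image that is returned as one cluster. Hence
\[
\sum_X p^r_X(\{V\})\ge1,
\]
where $X$ ranges over the finitely many graphs on $V$. This inequality survives the limit, so $p_X(\{V\})>0$ for some $X$.
\end{proof}

\end{document}
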